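# Nondeterministic Stack RNNs with Two States and Integer Weights Can Query Context-Free Oracles Adaptively

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can be coupled to a differentiable stack that sums over all runs of a pushdown automaton. DuSell and Chiang proved that this model, the RNS-RNN, recognizes every finite intersection of context-free languages (CFLs), using infinite parameters and a number of automaton states that depends on the language. We show that two states and integer parameters suffice for a strictly larger class: the languages of real-time machines that query context-free oracles after every input symbol and use the answers to write later queries. The class contains all Boolean combinations of CFLs and the circuit value problem. It is exactly the class obtained when a finite automaton controls the stack with the help of zero weights and exact zero tests. We also prove that the stack alphabet, unlike the state set, cannot be bounded, even for linear CFLs and arbitrary real or infinite parameters.

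## 1 Introduction

Differentiable stacks give recurrent neural networks (RNNs) a memory suited to hierarchical structure. The superposition stack of Joulin and Mikolov (2015) is modeled on a deterministic pushdown automaton (PDA). The renormalizing nondeterministic stack RNN, or RNS-RNN (DuSell and Chiang, 2022), keeps track of all runs of a nondeterministic one. DuSell and Chiang (2023) proved that RNS-RNNs recognize all context-free languages (CFLs) and all finite intersections of CFLs. To our knowledge this theorem, also presented by DuSell (2023), remains the strongest recognition result for the model.

Their construction has three limitations. It consults the stack only once, at the end of the input. Its number of PDA states grows with the grammars. It also switches transitions off using infinite parameters. With finite parameters every transition has positive weight, so exponentially many unintended runs contribute to what the controller sees. For the superposition stack, Kaszás et al. (2026) show that the corresponding leakage makes the probability of retrieving a stored token tend to zero.

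We remove all three limitations. We define *context-free feedback languages*, in which answers to context-free queries determine later queries, and prove that each is recognized by an RNS-RNN with two PDA states and integer parameters (Section 3). This class strictly contains the Boolean closure of the CFLs. It includes $\{w\#w\}$, which the RNS-RNN learned in DuSell and Chiang's experiments but which their theorem does not cover (Section 4). Finally, we prove that no fixed stack alphabet suffices for all CFLs (Section 5).

## 2 Stack RNNs

We use the architecture of DuSell and Chiang (2023) without modification. The input $w=w_1\cdots w_n$ is followed by $w_{n+1}=\mathtt{EOS}$, and $\mathbf x_t$ is the one-hot encoding of $w_t$. The controller is an LSTM:
$$\mathbf c_t=\mathbf f_t\odot\mathbf c_{t-1}+\mathbf i_t\odot\mathbf g_t,\qquad \mathbf h_t=\mathbf o_t\odot\tanh\mathbf c_t,\qquad \mathbf h_0=\mathbf c_0=\mathbf 0.$$
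Each of $\mathbf i_t,\mathbf f_t,\mathbf o_t$ is the logistic function $\sigma$ applied to an affine function of $(\mathbf x_t,\mathbf r_{t-1},\mathbf h_{t-1})$, and $\mathbf g_t$ is defined likewise with $\tanh$. The vector $\mathbf r_{t-1}$ is the stack *reading*.

### 2.1 Superposition stack RNN

A superposition stack is a sequence of vectors of fixed dimension. At each step it is replaced by an interpolation of the results of pushing, popping, and doing nothing. The coefficients and the pushed vector come from $\mathbf h_t$, and the reading is the top vector. We need this model only for comparison in Section 5.

### 2.2 Renormalizing nondeterministic stack RNN

Fix a state set $Q$ with start state $q_0$, and a stack alphabet $\Gamma$ with initial symbol $\bot$. Stacks are written from bottom to top. A *restricted* transition is a push $q,x\to r,xy$, a replacement $q,x\to r,y$, or a pop $q,x\to r,\varepsilon$. A *run* is a sequence of transitions that can be executed from state $q_0$ and stack $\bot$ without emptying the stack.

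At time $t$ the controller assigns the weights $\Delta[t]=\exp(\mathbf W_{\rm a}\mathbf h_t+\mathbf b_{\rm a})$ to all restricted transitions. A run $\tau_1\cdots\tau_t$ has weight $\prod_s\Delta[s][\tau_s]$. The entry $\mathbf r_t[(r,y)]$ is the total weight of runs of length $t$ ending in state $r$ with top symbol $y$, divided by the total weight $W_t$ of all runs of length $t$. Lang's (1974) algorithm computes the readings with $O(n^3)$ arithmetic operations.

## 3 Recognition power

Earlier simulations by recurrent networks mostly concern deterministic machines. These include the Turing machine simulation of Siegelmann and Sontag (1992) and the stable stack machines of Stogin et al. (2020). Korsky and Berwick (2019) treat general CFLs, but only after relabeling the input. Our networks receive the original input and take one step per symbol. We use DuSell and Chiang's definition of recognition and, as they do, exact real arithmetic.

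**Definition 1.** A network *recognizes* $L$ if it has an output layer $y=\sigma(\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_{n+1}+\mathbf b_1)+b_2)$ such that $y>\frac12$ exactly when $w\in L$. It has *integer parameters* if all weights and biases, including those of this layer, are integers.

**Definition 2.** Let $K_1,\dots,K_k\subseteq\Lambda^*$ be CFLs, and let $\chi(u)\in\{0,1\}^k$ record which of them contain $u$. Let $\operatorname{wr}:\Sigma\times\{0,1\}^k\to\Lambda$ and $F\subseteq\{0,1\}^k$. The *log* of $w\in\Sigma^n$ is built by
$$u_0=\varepsilon,\qquad u_t=u_{t-1}\cdot\operatorname{wr}(w_t,\chi(u_{t-1})).$$
The language $\{w:\chi(u_n)\in F\}$ is a *context-free feedback language*.

Taking $\operatorname{wr}(a,\cdot)=a$ gives the Boolean combinations of CFLs. Taking also $F=\{1^k\}$ gives the intersections. Related uses of context-free queries appear in oracle pushdown automata (Yamakami, 2013) and in grammars with left contexts (Barash and Okhotin, 2014).

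**Theorem 1.** *Every context-free feedback language is recognized by an RNS-RNN with $|Q|=2$ and integer parameters.*

*Proof sketch.* We use the two states as signs, so that differences between entries of the reading describe a one-state weighted PDA. As in DuSell and Chiang's proof, several grammars run side by side, and their weights are compared with an exponentially small reference value.

The comparisons are inexact, so feeding them back gives small positive weights to wrong transitions. An early error could eventually dominate, because the number of runs that inherit it may grow exponentially. We prevent this by continually recopying the log and restarting its parsers. Every run that gives a wrong answer at time $t$ must then contain a wrong transition from time $t/8$ or later. Such runs have so little weight that the comparisons become exponentially more accurate with time, which sustains the induction. The full proof is in Appendix A.1. ∎

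The class has two other descriptions.

**Definition 3.** An *oracle machine* has a finite control, finitely many initially empty tapes, and finitely many CFLs called *tests*. Its *view* consists of its state and, for every tape and test, whether the tape's content belongs to the test. A *move* changes the state and, on each tape, optionally erases the content and then appends a word. The machine makes one move, called a *step*, per input symbol, determined by that symbol and the view. The final view determines acceptance.

A *support controller* is a deterministic finite automaton that takes the place of the LSTM. At time $t$ it receives $w_t$ and the support of $\mathbf r_{t-1}$, taken to be empty if no run has positive weight. It then chooses its next state and nonnegative transition weights. Its final state and the support of $\mathbf r_n$ determine acceptance.

**Proposition 2.** *The following are equivalent: (i) $L$ is a context-free feedback language; (ii) an oracle machine accepts $L$; (iii) a support controller, with some $Q$ and $\Gamma$, accepts $L$.*

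The proof is in Appendix A.2. Thus Theorem 1 covers every finite-state construction that depends only on which runs exist.

In Theorem 1, the margin $|y-\frac12|$ can be doubly exponentially small in $n$. Without feedback, more states give a singly exponential margin.

**Proposition 3.** *Every Boolean combination of CFLs is recognized by an RNS-RNN with integer parameters and $|y-\frac12|\ge 2^{-O(n+1)}$.*

The proof is in Appendix A.3.

## 4 Non-context-free languages

An oracle tape can serve as a deterministic stack. It stores the sequence of push and pop instructions, and emptiness and the identity of the top symbol are context-free properties of this sequence. Oracle machines therefore include all deterministic real-time multi-stack machines. The following examples are all context-free feedback languages.

**Copying.** The languages $\{w\#w\}$ and $\{ww\}$, with $w\in\{0,1\}^*$, have context-free complements. The first is not a finite intersection of CFLs (Wotschke, 1973).

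**Powers of two.** Two stacks accept $\{a^{2^j}:j\ge0\}$. The first input symbol creates one token. Every later symbol pops one token from one stack and pushes two onto the other, and the roles are exchanged when the first becomes empty. The machine accepts when exactly one stack is empty. This language is not a Boolean combination of CFLs, since unary CFLs are regular.

**Circuit evaluation.** The input is a list of records "$x^R,y^R,z;$" in which $x,y,z$ are nonempty binary names. All names start out false. A record *fires*, making $z$ true, unless both $x$ and $y$ are currently true. The list is accepted if its last record fires.

Let the log copy each input symbol together with the current test answers. The first test asks whether the field just read is the reversal of the third field of an earlier record that fired. Whether a record fired is visible in the answers logged with its two commas, so a PDA can perform this test by guessing the record. A second, regular test checks the format and whether the last record fired.

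This language expresses the evaluation of NAND circuits and is P-complete (Ladner, 1975). Merrill et al. (2026) obtain P-complete languages for nonlinear RNNs by simulating deterministic multi-stack machines. Here each named gate is looked up while its name is being read, with no padding.

The first two examples give the following.

**Corollary 4.** *Both inclusions are strict:*
$$\text{finite intersections of CFLs}\subsetneq\text{Boolean combinations of CFLs}\subsetneq\text{context-free feedback languages}.$$

## 5 Capacity

Theorem 1 keeps $Q$ small by enlarging $\Gamma$. DuSell and Chiang found experimentally that three stack symbols can carry 200 input symbol types on marked reversal, which raises the question of whether $\Gamma$ can be bounded too. It cannot. For $k\ge2$, consider the linear CFL
$$H_k=\{x_1\#\cdots x_r\#\,\$\,v^R \;:\; x_1,\dots,x_r\in\{1,\dots,k\}^*,\ v\in\{x_1,\dots,x_r\}\}.$$
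Languages of this kind go back to Hartmanis and Stearns (1965). Moore (1998) used VC dimension to prove lower bounds for finite-dimensional analog recognizers on such languages. We extend that method to the nondeterministic stack.

**Theorem 5.** *Every RNS-RNN recognizing $H_k$ has $|\Gamma|\ge\sqrt k$, regardless of its number of states and hidden units, and even if its parameters are arbitrary reals or $\pm\infty$. On the other hand, $|\Gamma|=k+1$ suffices with integer parameters. No LSTM with finitely many superposition stacks recognizes $H_2$.*

*Proof sketch.* After the dollar sign, the network must be able to represent any subset of the $k^m$ words of length $m$. The next $m$ steps can inspect only the top $m+1$ stack symbols, whose weights form a vector of dimension $O(m|\Gamma|^m)$. The Karpinski–Macintyre bound then gives $k^m\le m^{O(1)}|\Gamma|^{2m}$. The full proof is in Appendix B. ∎

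## 6 Conclusion

Two states and integer parameters let an RNS-RNN make adaptive context-free queries at every input position, while no bound on the stack alphabet is possible. These results concern representation in exact arithmetic, and make no claim about training or fixed precision. We leave open whether one state suffices with finite parameters, whether feedback is compatible with a singly exponential margin, and where between $\sqrt k$ and $k+1$ the least stack alphabet size for $H_k$ lies.

## A Proofs of language recognition results

### A.1 Proof of Theorem 1

We convert a feedback language into an oracle machine that regularly erases its tapes, then into a one-state PDA with guarded transitions, and finally into a network. We begin with a form of linear speedup.

**Lemma 6.** *Fix $c$. After adding finitely many tests to an oracle machine, its view and the input symbols involved determine its next $c$ moves, as well as the state and the original test answers after each. In particular, $c$ moves can be performed as one.*

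*Proof.* Let $p$ bound the length of the words appended in a move. For each original test $K$ and each $v$ with $|v|\le cp$, add the CFL $\{u:uv\in K\}$. Within $c$ moves, a tape that held $u$ holds either $uv$ or, if it has been erased, $v$, for a known word $v$ of this length. Its original test answers are known in both cases, and they determine the next move. The net effect on each tape is an optional erasure followed by appending a word. ∎

A merged move counts as erasing a tape if any of its constituent moves does. Call an oracle machine *fresh* if, on every input and for every step $t$, every tape is erased in some step in $[t/4,t]$. The next lemma uses global rebuilding (Overmars, 1983) and incremental stack reversal (Hood and Melville, 1981).

**Lemma 7.** *Every context-free feedback language is accepted by a fresh oracle machine.*

*Proof.* Use two tapes with roles $U,V$, and four tapes that implement stacks as in Section 4, with roles $\mathsf{In},\mathsf{Old},\mathsf{Rev},\mathsf{Rec}$. The finite control remembers which tape has which role. With $u$ denoting the current log, we maintain
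$$U=u=V\cdot\mathsf{Old}\cdot\mathsf{Rev}^R\cdot\mathsf{In},\qquad \mathsf{Rec}=V.$$

All tapes are erased at the start of step 1. On input $a$, append $\operatorname{wr}(a,\chi(U))$ to $U$ and push it onto $\mathsf{In}$. Then make eight background moves, each following the first applicable rule below.

1. If $\mathsf{Old}$ is nonempty, move its top symbol to $\mathsf{Rev}$.
2. If $\mathsf{Rev}$ is nonempty, pop its top symbol, append it to $V$, and push it onto $\mathsf{Rec}$.
3. If $\mathsf{In}$ is nonempty, exchange the roles $\mathsf{In}$ and $\mathsf{Old}$.
4. Otherwise perform a *handover*. Erase the tapes $U,\mathsf{In},\mathsf{Old},\mathsf{Rev}$, exchange the roles $U$ and $V$, and exchange the roles $\mathsf{Old}$ and $\mathsf{Rec}$.

Each rule preserves the invariant. The machine accepts when $\chi(U)\in F$, so it accepts the right language. Lemma 6 merges the moves for one input symbol into one step.

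Count the initial erasure as a handover in step 1. Between handovers, each log position is handled at most once by rule 1 and at most once by rule 2. Each use of rule 3 removes at least one position from $\mathsf{In}$ permanently. Hence, at the end of step $t$, at most $3t$ background moves have been made since the last handover. If a handover occurs in step $e$, the next occurs by step $2e$, because steps $e+1,\dots,2e$ contain $8e>6e$ background moves.

The two tapes that survive a handover receive the roles $U$ and $\mathsf{Old}$. Neither can acquire the role $V$ or $\mathsf{Rec}$ before the next handover, so both are erased then. Let $e'\le e$ be the steps of the last two handovers up to step $t$, with $e'=e=1$ if there has been only the initial one. Every tape has been erased in a step in $[e',t]$, and $t<2e\le4e'$. ∎

**Definition 4.** A *guarded PDA* has a stack alphabet $\Gamma=\Gamma^\circ\sqcup\{\bot\}$ and a set $T$ of one-state restricted transitions, in which $\bot$ occurs only on the left of replacements $\bot\to y$ with $y\ne\bot$. It also has a guard function $E:\Sigma\times2^{\Gamma^\circ}\to2^T$ and an accepting family $\mathcal A\subseteq2^{\Gamma^\circ}$.

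On input $w$, put $O_0=\emptyset$. The transitions in $E(w_t,O_{t-1})$ are *enabled* at time $t$, and the other members of $T$ are *disabled*. For $t\ge1$, let $O_t$ be the set of final top symbols of runs of length $t$ that use only enabled transitions. The input is accepted if $O_n\in\mathcal A$.

Let $T^+$ consist of $T$ and the *idle* transition $\bot\to\bot$. The guarded PDA is *stable* if the following holds on every input: every run over $T^+$ of length $t$ that ends with a top symbol in $\Gamma^\circ\setminus O_t$ uses a disabled transition at some time $s\ge t/8$.

**Lemma 8.** *Every oracle machine has an equivalent guarded PDA. If the machine is fresh, the guarded PDA is stable.*

*Proof.* We may assume that step 1 erases all tapes. Add the tests of Lemma 6 for $c=2$; views will include these tests from now on. *Double step* $j$ consists of steps $2j-1$ and $2j$. On each tape, it performs an optional erasure and then appends a word from a finite set $\Omega$. We treat $\Omega$ as an alphabet, even if the empty word is one of its letters.

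**Grammars.** We build a separate *component* for each pair of a tape and a test $K$, including the added tests. The sequences in $\Omega^+$ whose concatenation lies in $K$ form a CFL, by closure under inverse homomorphism. Take a grammar for it in quadratic Greibach normal form, with start symbol $S$ and rules of the forms
$$A\to\omega,\qquad A\to\omega B,\qquad A\to\omega BC.$$
Add a nonterminal $Z$ with no rules and a barred copy of each original nonterminal. For the rules above, add respectively
$$\bar A\to\omega Z,\qquad \bar A\to\omega\bar B,\qquad \bar A\to\omega B\bar C.$$
A leftmost derivation from $\bar S$ with $j\ge1$ steps produces $\omega_1\cdots\omega_j\alpha$, where $\alpha$ is a nonempty string of nonterminals. For given $\omega_1,\dots,\omega_j$, some such $\alpha$ begins with $Z$ exactly when their concatenation lies in $K$.

**Transitions.** The stack symbols of a component are its nonterminals and a symbol $[\rho]$ for each rule $\rho$. Components have disjoint alphabets. From here on, $A,B,C$ range over all nonterminals of the enlarged grammar. Define $\operatorname{head}(A)=A$ and $\operatorname{head}([A\to\omega BC])=C$.

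Outside the components we use a symbol $\top$ and finitely many *control symbols* $c$, with transitions
$$\bot\to\top,\qquad \top\to\top,\qquad \bot\to c,\qquad \top\to c.$$
Each component has three kinds of transition.

- *Start:* $\top\to[\rho]$, for each rule $\rho$ with left side $\bar S$.
- *Choose:* $x\to[\rho]$, for each rule $\rho$ with left side $\operatorname{head}(x)$.
- *Apply:* pop $[A\to\omega]$; replace $[A\to\omega B]$ by $B$; or push $B$ on top of $[A\to\omega BC]$.

**Guards.** At time 1, which is identified by $O_0=\emptyset$, enable $\bot\to\top$ and one transition $\bot\to c$. At every later time, enable $\top\to\top$ and one transition $\top\to c$. The chosen control symbol records the parity of the time and the following data:

- at time 1, an initial flag and $w_1$;
- at time $2j$, the view after $j-1$ double steps, together with $w_{2j-1}w_{2j}$;
- at time $2j+1\ge3$, the state after $j$ double steps, together with $w_{2j+1}$.

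Suppose double step $j$ appends $\omega$ to a tape. At time $2j$, in every component of that tape, enable the transitions into rule symbols with terminal $\omega$: the start transitions if the tape is erased, and the choose transitions otherwise. At time $2j+1$, enable all apply transitions. Nothing else is enabled.

**Correctness.** Fix a component. Let $i\le j$ be the last double step that erased its tape, and let $\omega_i,\dots,\omega_j$ be the words appended from then on. At time $2j+1$, read the stacks of the enabled runs in this component from the top down, applying $\operatorname{head}$. By induction, the results are exactly the strings $\alpha$ of nonterminals for which $\omega_i\cdots\omega_j\alpha$ has a leftmost derivation from $\bar S$. Indeed, a choose transition followed by an apply transition performs one derivation step, and an erasure ends all existing runs of the component and starts new ones.

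Consequently the component's symbol $Z$ belongs to $O_{2j+1}$ exactly when the tape passes the test. Thus $O_{2j+1}$, which also contains exactly one control symbol, determines the view after $j$ double steps. For $j=0$ the initial flag does so. It follows that all the guards above are functions of $(w_t,O_{t-1})$.

For $t\ge1$, the set $O_t$ determines a view and the one or two input symbols read since that view. By Lemma 6 it determines whether $w_1\cdots w_t$ is accepted. This defines $\mathcal A$, where we include $\emptyset$ exactly when the empty input is accepted.

**Stability.** Suppose the machine is fresh, and consider a run over $T^+$ of length $t$ with final top symbol $x\in\Gamma^\circ\setminus O_t$. We have $x\ne\top$, since $\top\in O_t$ for all $t\ge1$. If $x$ is a control symbol, the last transition is disabled.

Otherwise the run enters the component of $x$ by a start transition at some time $s_0\ge2$, when its whole stack is $\top$. Afterwards it uses only choose and apply transitions of that component. Let $e=2i\le t$ be the time of the last double step that erased the component's tape. Freshness at step $2\lfloor t/2\rfloor$ gives $e\ge 2\lfloor t/2\rfloor/4\ge t/8$.

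If $s_0<e$, the run's transition at time $e$ is disabled. If $s_0>e$, its start transition is disabled. Finally, suppose $s_0=e$ and all its transitions at times $e,\dots,t$ are enabled. Replacing its first $e-1$ transitions by $\bot\to\top\to\cdots\to\top$ gives an enabled run ending with $x$, contrary to $x\notin O_t$. ∎

We now turn to the network. The next lemma obtains products from finite differences of the activation function, a standard device in approximation theory (cf. Leshno et al., 1993). We need a multiplicative estimate that holds however small the factors are.

**Lemma 9.** *Let $D\ge1$ and $\kappa=4e^D$. For every sufficiently large integer $\beta$, put $\eta=e^{-\beta}/2$ and*
$$\varphi(v_1,\dots,v_D)=\sum_{I\subseteq\{1,\dots,D\}}(-1)^{D-|I|}\,\sigma\Big(-\beta+\sum_{i\in I}v_i\Big).$$
*Then*
$$\eta\prod_i v_i\le\varphi(v)\le\kappa\eta\prod_i v_i\qquad\text{for all }v\in[0,1]^D.$$
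*Moreover, given finitely many $D$-tuples $v$ of integer linear forms in $(\mathbf x_t,\mathbf r_{t-1})$, there is an LSTM with integer parameters in which each $\lambda_t\varphi(v)$ is an integer linear form in $\mathbf h_t$. The factor $\lambda_t\in(\frac13,1)$ depends only on $t$.*

*Proof.* Applying the fundamental theorem of calculus $D$ times gives
$$\varphi(v)=\int_0^{v_1}\!\!\cdots\!\int_0^{v_D}\sigma^{(D)}(-\beta+s_1+\dots+s_D)\,ds_D\cdots ds_1.$$
For $u<0$ we have $\sigma(u)=\sum_{j\ge1}(-1)^{j-1}e^{ju}$, so $\sigma^{(D)}(u)/e^u\to1$ as $u\to-\infty$. For large $\beta$, the integrand therefore lies between $e^{-\beta}/2=\eta$ and $2e^{-\beta+D}=\kappa\eta$.

In the LSTM, set all parameters of $\mathbf i_t,\mathbf f_t,\mathbf g_t$ to zero, except that $\mathbf g_t$ has bias 1. Every memory cell then equals $(1-2^{-t})\tanh1$. Let $\lambda_t$ be its hyperbolic tangent, so that $\mathbf h_t=\lambda_t\mathbf o_t$. Use one output gate for each term of each required $\varphi(v)$. ∎

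To cancel unwanted runs we duplicate the states, in the spirit of Turakainen's (1969) conversion of real-weighted automata to stochastic ones.

**Lemma 10.** *Let $T'$ be a set of restricted transitions over a state set $Q_0$. For $\tau\in T'$, let $\ell_t(\tau)$ be an integer linear form in $\mathbf h_t$. There is an RNS stack with states $Q_0\times\{+,-\}$ and integer parameters such that*
$$z_t(q,x):=\mathbf r_t[((q,+),x)]-\mathbf r_t[((q,-),x)]=\frac1{W_t}\sum_{\tau_1\cdots\tau_t}\ \prod_{s=1}^t\big(e^{\ell_s(\tau_s)}-1\big).$$
*The sum is over runs over $T'$ that end in state $q$ with top symbol $x$. If all $\ell_s(\tau)\ge0$ for $s\le t$, the numbers $z_t(q,x)$ are nonnegative and have sum at most 1.*

*Proof.* Put $\ell_t(\tau)=0$ for restricted transitions outside $T'$, and start with sign $+$. Give weight $e^{\ell_t(\tau)}$ to the copies of $\tau$ that preserve the sign, and weight $e^0=1$ to the copies that reverse it. A run of the enlarged automaton is a run over $Q_0$ together with a choice, at each step, to preserve or reverse the sign. Summing its weight times its final sign over these choices gives the displayed product. The product vanishes if any transition lies outside $T'$. The last assertion follows from the formula and the normalization of $\mathbf r_t$. ∎

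**Lemma 11.** *The language of a stable guarded PDA is recognized by an RNS-RNN with two states and integer parameters.*

*Proof.* Let $m=|\Gamma^\circ|$, $b=|T^+|$, $D=66m+1$, and $\kappa=4e^D$. Choose an integer
$$N\ge\max\{(4b)^2,\ 2^m\kappa\},$$
and then choose $\beta$ in Lemma 9 so large that $N2^m\kappa\eta\le1$. We apply Lemma 10 to $T^+$ with one underlying state, and write $z_t(x)$ for the resulting differences.

**The network.** For $O\subseteq\Gamma^\circ$, define the monomial
$$\mu_t(O)=z_t(\bot)^{66(m-|O|)}\prod_{x\in O}z_t(x)^{66}.$$
For $a\in\Sigma\cup\{\mathtt{EOS}\}$, let $\Phi_t(a,O)$ be $\lambda_t\varphi$ applied to $\mathbf x_t[a]$ and the $66m$ factors of $\mu_{t-1}(O)$. By Lemma 9 these are integer linear forms in $\mathbf h_t$. Set
$$\ell_t(\tau)=N\sum_{\substack{a\in\Sigma,\ O\subseteq\Gamma^\circ\\ \tau\in E(a,O)}}\Phi_t(a,O)\quad(\tau\in T),\qquad \ell_t(\bot\to\bot)=\sum_{a\in\Sigma,\ O\subseteq\Gamma^\circ}\Phi_t(a,O).$$
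The output is $y=\sigma(2\sigma(Y)-1)$, where
$$Y=\sum_{O\in\mathcal A}\Phi_{n+1}(\mathtt{EOS},O)-\sum_{O\notin\mathcal A}\Phi_{n+1}(\mathtt{EOS},O).$$
All parameters are integers, and $y>\frac12$ exactly when $Y>0$.

By induction using Lemmas 9 and 10, all arguments of $\varphi$ lie in $[0,1]$. Hence $\Phi_t(a,O)=0$ for $a\ne w_t$, and
$$\lambda_t\eta\,\mu_{t-1}(O)\le\Phi_t(w_t,O)\le\lambda_t\kappa\eta\,\mu_{t-1}(O).\tag{1}$$
In particular, $0\le\ell_t(\tau)\le1$.

**The invariant.** Separate the term for the correct set $O_{t-1}$ from the others:
$$p_t=\Phi_t(w_t,O_{t-1}),\qquad d_t=\sum_{O\ne O_{t-1}}\Phi_t(w_t,O).$$
We claim that, for $1\le t\le n+1$,
$$p_t>0\qquad\text{and}\qquad d_t\le N^{-16t}p_t.\tag{2}$$
At time 0 we have $z_0(\bot)=1$, and all other $z_0(x)$ vanish. Thus $\mu_0(\emptyset)=1$ and every other monomial is zero, which proves (2) for $t=1$.

Suppose (2) holds at times $1,\dots,t$, where $t\le n$. Give transition $\tau$ at time $s\le t$ the rescaled weight $(e^{\ell_s(\tau)}-1)/(Np_s)$. Since $u\le e^u-1\le2u$ on $[0,1]$, we obtain the following bounds.

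| Transition at time $s$ | Range of $\ell_s(\tau)$ | Range of rescaled weight |
|---|---|---|
| enabled | $[Np_s,\ 2Np_s]$ | $[1,\ 4]$ |
| disabled | $[0,\ Nd_s]$ | $[0,\ 2N^{-16s}]$ |
| idle | $[p_s,\ 2p_s]$ | $[1/N,\ 4/N]$ |

Let $X(x)$ be the total rescaled weight of runs over $T^+$ of length $t$ with final top symbol $x$. By Lemma 10, $X$ is a positive multiple of $z_t$. We estimate it in three cases.

- Only the all-idle run ends with $\bot$, so $N^{-t}\le X(\bot)\le(4/N)^t$.
- If $x\in O_t$, some enabled run ends with $x$, so $X(x)\ge1$.
- If $x\in\Gamma^\circ\setminus O_t$, stability shows that each run ending with $x$ has a factor of at most $2N^{-16(t/8)}=2N^{-2t}$. Its other factors are at most 4, and there are at most $b^t$ runs. So $X(x)\le(4b)^tN^{-2t}$.

Since $4b\le\sqrt N$, it follows that
$$\frac{z_t(\bot)}{z_t(x)}\le N^{-t/2}\quad(x\in O_t),\qquad \frac{z_t(x)}{z_t(\bot)}\le N^{-t/2}\quad(x\in\Gamma^\circ\setminus O_t).$$
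Therefore $\mu_t(O_t)>0$, and every $O\ne O_t$ satisfies
$$\frac{\mu_t(O)}{\mu_t(O_t)}=\prod_{x\in O\setminus O_t}\left(\frac{z_t(x)}{z_t(\bot)}\right)^{66}\prod_{x\in O_t\setminus O}\left(\frac{z_t(\bot)}{z_t(x)}\right)^{66}\le N^{-33t}.$$
By (1), we have $p_{t+1}>0$ and
$$\frac{d_{t+1}}{p_{t+1}}\le2^m\kappa N^{-33t}\le N^{1-33t}\le N^{-16(t+1)},$$
where the last inequality uses $t\ge1$. This proves (2).

At time $n+1$, (2) gives $p_{n+1}>d_{n+1}$. Hence $Y>0$ if $O_n\in\mathcal A$, and $Y<0$ otherwise. ∎

Lemmas 7, 8, and 11 together prove Theorem 1.

### A.2 Proof of Proposition 2

Lemma 7 shows that (i) implies (ii). A guarded PDA is a support controller that emits weights 0 and 1 and treats the initial support as $\emptyset$. So Lemma 8 shows that (ii) implies (iii).

Given a support controller, let each log letter record its new state and the set of transitions to which it has just given positive weight. The controller's current state is a regular property of the log. For each pair $(r,y)$, the logs after which $(r,y)$ lies in the support form a CFL: a PDA reads each letter, executes one of the transitions listed in it, and finally checks its state and top symbol. These finitely many tests, together with the next input symbol, determine the next log letter. They also determine acceptance. Hence (iii) implies (i). ∎

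### A.3 Proof of Proposition 3

Let $L$ be a Boolean combination of CFLs $L_1,\dots,L_k$, with $k\ge1$. DuSell and Chiang (2023, Appendix B.1) show that every CFL is accepted by a PDA that executes one restricted transition per input symbol and accepts in a final state with $\bot$ on top. Take such PDAs for the $L_i$, with disjoint state sets and no transitions into their start states. Let $F_i$ be the final states of the $i$th PDA other than its start state.

Merge the start states into $q_0$. Add a state $q_*$ with two *reference* transitions $q_0,\bot\to q_*,\bot$ and $q_*,\bot\to q_*,\bot$. Apply Lemma 9 with $D=k$, and choose an integer $N\ge2^{k+1}\kappa$.

The quantity $\xi_t(a)=\lambda_t\varphi(\mathbf x_t[a],\dots,\mathbf x_t[a])$ vanishes unless $a=w_t$, when it equals a number $p_t\ge\eta/3$. In Lemma 10, take $\ell_t(\tau)=\sum_{a\in\Sigma}\xi_t(a)$ for the reference transitions. For every other transition, take $N$ times the sum of $\xi_t(a)$ over the symbols $a$ on which it may be executed. Put
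$$\theta=z_n(q_*,\bot),\qquad a_i=\sum_{q\in F_i}z_n(q,\bot).$$

Suppose $n\ge1$. If $w\notin L_i$, then $a_i=0$. If $w\in L_i$, then $a_i\ge N^n\theta$, because $e^{Np_t}-1\ge N(e^{p_t}-1)$. The transition weights are bounded, so $W_n\le2^{O(n)}$ and $\theta\ge(\eta/3)^n/W_n\ge2^{-O(n)}$.

For $I\subseteq\{1,\dots,k\}$, let $\Psi_I$ be $\lambda_{n+1}\varphi$ applied to $(a_i)_{i\in I}$ and $k-|I|$ copies of $\theta$. Let $Y=\sum_I\pm\Psi_I$, with a plus sign exactly for the membership patterns $I$ that the Boolean combination accepts.

For the true pattern $J=\{i:w\in L_i\}$, Lemma 9 gives $\Psi_J\ge\eta\theta^k/3$. It also gives $\Psi_I=0$ when $I\not\subseteq J$, and $\Psi_I\le\kappa\Psi_J/N$ when $I\subsetneq J$. Hence $Y$ has the correct sign, and $|Y|\ge\Psi_J/2\ge2^{-O(n)}$.

For $n=0$ all these terms vanish. Add to $Y$ the term $\pm\lambda_{n+1}\varphi(z_n(q_0,\bot),\dots,z_n(q_0,\bot))$, with a plus sign exactly when $\varepsilon\in L$. This term is nonzero exactly when $n=0$. The output $y=\sigma(2\sigma(Y)-1)$ recognizes $L$ with the stated margin. ∎

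## B Proof of Theorem 5

We use the following form of the bound of Karpinski and Macintyre (1997), given by Anthony and Bartlett (1999, Theorem 8.14). Suppose $h:\mathbb R^d\times\mathbb R^m\to\{0,1\}$ is computed in at most $s$ operations, each an arithmetic operation, an exponential, a jump conditioned on a comparison, or an output. Suppose at most $p$ of them are exponentials. Then the family $\{h(\mathbf a,\cdot):\mathbf a\in\mathbb R^d\}$ has VC dimension at most
$$(d(p+1))^2+11d(p+1)\big(s+\log_2(9d(p+1))\big).\tag{3}$$

**Lower bound.** Fix an RNS-RNN recognizing $H_k$, and put $g=|\Gamma|$. Constants below may depend on the network and on $k$, but not on $m$. For each $S\subseteq\{1,\dots,k\}^m$, let $u_S$ list the members of $S$, each followed by $\#$, and end with the dollar sign. For $v$ of length $m$, the network accepts $u_Sv^R$ exactly when $v\in S$.

After the network has read $u_S$, truncate the stack of every run to its top $m+1$ symbols, leaving shorter stacks unchanged. Let $A[q,\alpha]$ be the total weight of the runs with state $q$ and truncated stack $\alpha$. In $m$ further transitions a run cannot uncover a discarded symbol. Truncation therefore affects neither its possible continuations nor their top symbols. The verdict on $u_Sv^R$ is thus a function $h(\mathbf a_S,v)$, where
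$$\mathbf a_S=(\mathbf h,\mathbf c,A)\in\mathbb R^d,\qquad d=O(mg^m),$$
and $(\mathbf h,\mathbf c)$ is the controller's state after $u_S$.

To compute $h$, simulate the remaining $m+1$ controller steps. For each pair $(q,\alpha)$, Lang's algorithm computes the weights of its continuations with $m^{O(1)}$ arithmetic operations. (To start it from $(q,\alpha)$, prepend $|\alpha|$ steps with weights 0 and 1 that build this configuration.) Each reading is obtained by summing the results with coefficients $A[q,\alpha]$ and normalizing.

Exponentials occur only in the controller, the transition weights, and the output layer. An infinite parameter costs a sign test on the quantity it multiplies. For vectors $\mathbf a$ on which an operation is undefined, output 0. Altogether,
$$s\le m^{O(1)}g^m,\qquad p=O(m).$$
The vectors $\mathbf a_S$ shatter a set of $k^m$ inputs, so (3) yields $k^m\le m^{O(1)}g^{2m}$. Taking $m$th roots and letting $m\to\infty$ gives $k\le g^2$.

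**Upper bound.** A restricted PDA with stack alphabet $\{\bot,1,\dots,k\}$ guesses one $x_i$ and pushes it. It leaves the stack unchanged on the rest of the list, and pops matching symbols after the dollar sign. Its states check the format. The construction of Appendix A.3, applied to this single PDA, has integer parameters and preserves the stack alphabet.

**Superposition stacks.** The readings during the next $m$ steps depend on the existing stacks only through their top $m+1$ cells. So the same simulation has $d=O(m)$, $s=O(m^2)$, and $p=O(m)$. By (3) the VC dimension is polynomial in $m$, whereas recognizing $H_2$ requires it to be at least $2^m$. ∎
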